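# When Does Bayesian Optimization of Risk Measures Find the Optimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the ρKG algorithm of Cakmak, Astudillo, Frazier and Zhou, which minimizes the VaR or CVaR of $F(x,W)$ under a Gaussian prior on $F$. We ask which priors allow it to find the optimum given an unlimited budget. On finite domains with noisy evaluations, the answer is governed by the signs of the prior's partial correlations. For VaR, the algorithm is inconsistent under every nonnegative covariance kernel, even though the prior is correctly specified. For CVaR with independent decisions and a Matérn kernel on three or more scalar scenarios, it is consistent exactly when the smoothness is below $1/2$. We also give problems on which the failure probability tends to one, and show that smoothing the acquisition function restores consistency for every prior.

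## 1 Introduction

The knowledge gradient (KG) is usually justified in two ways. It is optimal when one evaluation remains, and it finds the best decision when the budget is unlimited. On a finite domain, both statements hold for every Gaussian prior [2], including when the objective is $\mathbb E[F(x,W)]$ [3].

Cakmak et al. [1] extended KG to $\min_x\rho[F(x,W)]$, where $\rho$ is Value-at-Risk (VaR) or Conditional Value-at-Risk (CVaR). Their algorithm, ρKG, selects both the decision $x$ and the scenario $w$, and retains one-step optimality. In this work, we determine when it retains the second property.

To see what can go wrong, suppose that a decision looks poor in two scenarios and would be best only if both estimates fell. Under a smooth kernel, once an intermediate scenario is well known, a lower value on one side suggests a higher value on the other. An evaluation in either scenario then lowers one estimate and raises the other, so ρKG sees no benefit in it. The difficulty is to prove that the algorithm reaches such a belief from an arbitrary start and never leaves it.

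We make four contributions.

- We give sign conditions on the partial correlations that decide consistency for VaR and CVaR. They are exact for independent decisions. After a sufficiently replicated initial design, they are also exact for all priors with no zero partial correlation.
- We deduce that every nonnegative kernel fails for VaR, and find a sharp smoothness threshold for CVaR.
- We give CVaR problems with a squared exponential kernel on which, with high probability, the regret remains at least of order $\sqrt{\log|\mathcal X|}$ forever.
- We show that replacing the minimum in ρKG by a soft minimum, at any fixed temperature, gives a consistent algorithm.

Section 2 reviews earlier work, and Sections 3 and 4 describe the problem and the model. Section 5 states the main results, Section 6 applies them to common kernels, and Section 7 concludes. All proofs are in the supplement.

## 2 Background

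### 2.1 Consistency of the knowledge gradient

Beyond [2, 3], consistency of KG methods is known for continuous domains [4], decoupled objectives with linear utilities [5], and two-stage problems [6]. Our positive results use the limiting-posterior argument of [2, 4].

KG is also known to stall when one observation cannot move the posterior far enough [11]. With binary data this is common, and Gaussian observations are usually regarded as immune because they are unbounded [12]. The closest work to ours is that of Zhang and Ding [10], who showed that a naive extension of KG to worst-case ranking and selection fails to converge, and proposed modified policies. We go beyond the existence of such failures by identifying the priors that fail and those that succeed, for both VaR and CVaR. We know of no earlier criterion of this kind.

### 2.2 Optimization of risk measures

Confidence-bound methods have no-regret guarantees for VaR [7] and CVaR [8, 9]. Nguyen et al. [7] remark that a convergence guarantee for ρKG is difficult to obtain, and recent work still lists it as a method without regret guarantees [9]. Our results show that a general guarantee is impossible.

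## 3 Problem setup

Let $\mathcal X$ be a finite set of at least two decisions, and let $W$ be uniform on a set $\mathcal W$ of $L$ scenarios. We call the elements of $\mathcal Z=\mathcal X\times\mathcal W$ *points*, and write $\mathcal Z_x=\{x\}\times\mathcal W$. For a risk level $\alpha$, put
$$r=\lceil L\alpha\rceil,\qquad k=L-r+1.$$

For $f\in\mathbb R^{\mathcal Z}$, the risk $\rho_x(f)$ is either the $r$-th smallest value of $f$ on $\mathcal Z_x$ (VaR) or the average of the $k$ largest (CVaR). Both are monotone, positively homogeneous, and 1-Lipschitz in the maximum norm. A decision is *optimal* if it minimizes $\rho_x(F)$.

We assume $2\le r\le L$ for CVaR and $2\le r\le L-1$ for VaR. The omitted value $r=1$ gives the mean and the best case, respectively. At $r=L$ the two measures coincide.

## 4 Statistical model

We assume $F\sim N(\mu_0,\Sigma_0)$ with $\Sigma_0$ positive definite, and the algorithm uses this prior. Evaluations carry independent $N(0,\sigma^2)$ noise, with $\sigma>0$. After $n$ evaluations, let $R_n(x)=\mathbb E_n[\rho_x(F)]$. The recommendation $\hat x_n$ minimizes $R_n$.

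Write $\Lambda=\Sigma_0^{-1}$. The *partial correlation* of distinct points $z,z'$ is the correlation of $F_z$ and $F_{z'}$ given all other values:
$$\pi(z,z')=-\Lambda_{zz'}/\sqrt{\Lambda_{zz}\Lambda_{z'z'}}.$$
We say that *decisions are independent* if $\Sigma_0$ is block diagonal with blocks $\mathcal Z_x$. We will use the following standard fact (cf. [13]).

**(M)** A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. The inverse is entrywise positive if all off-diagonal entries are negative.

## 5 Consistency of ρKG

After an initial design of fixed finite size, possibly zero, the algorithm of [1] repeatedly selects a maximizer of
$$\rho\mathrm{KG}_n(z)=\min_xR_n(x)-\mathbb E_n\big[\min_xR_{n+1}(x)\mid z_{n+1}=z\big].\tag{1}$$
Ties may be broken by any rule. The algorithm is *consistent* if, almost surely, $\hat x_n$ is optimal for all large $n$. Otherwise, its expected regret has a positive limit.

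### 5.1 The sign conditions

Two conditions on the prior are relevant.

- **(P1)** $\pi(z,z')>0$ whenever $z\ne z'$ belong to the same decision.
- **(P2)** $\pi(z,z')<0$ whenever $z,z'$ belong to different decisions.

**Theorem 1 (CVaR).** *For every $\mu_0$ and $\sigma$:*

*(a) If two points of the same decision have negative partial correlation, ρKG is inconsistent for every initial design.*

*(b) Under (P1), ρKG is consistent if the initial design evaluates every point at least $N_0(\Sigma_0,\sigma)$ times.*

*(c) If decisions are independent, then for every initial design, ρKG is consistent if and only if (P1) holds.*

**Theorem 2 (VaR).** *For every $\mu_0$ and $\sigma$:*

*(a) ρKG is inconsistent for every initial design if two points of the same decision have negative partial correlation, if two points of different decisions have positive partial correlation, or if decisions are independent.*

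*(b) Under (P1) and (P2), ρKG is consistent if the initial design evaluates every point at least $N_0(\Sigma_0,\sigma)$ times.*

Neither criterion depends on the risk level.

**Remark.** The approximation $\rho\mathrm{KG}^{apx}$ of [1] equals ρKG once each decision has been evaluated. Our negative proofs use the selection rule only after that time, so they apply to it as well.

### 5.2 A consistent modification

For a temperature $T>0$, define *soft ρKG* by replacing each minimum in (1) with
$$\Psi_T(R)=-T\log\sum_xe^{-R(x)/T}.$$
This changes the acquisition function by at most $T\log|\mathcal X|$. The recommendation rule is unchanged.

**Proposition 1.** *For both risk measures, soft ρKG is consistent for every $T$, $\mu_0$, $\Sigma_0$, $\sigma$ and initial design.*

## 6 Examples

### 6.1 Common kernels

The model of [1] uses nonnegative covariance functions, and its experiments use the Matérn kernel with smoothness $\nu=5/2$.

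**Corollary 1.** *If $\Sigma_0$ is entrywise nonnegative, ρKG for VaR is inconsistent.*

**Corollary 2.** *For CVaR, the following hold for all length scales.*

*(a) Let $\Sigma_0=\Gamma_{\mathcal X}\otimes\Gamma_{\mathcal W}$, where $\Gamma_{\mathcal W}$ is squared exponential or Matérn with $\nu>1/2$. If $\mathcal W$ contains three collinear points, ρKG is inconsistent.*

*(b) Let decisions be independent, each with a Matérn-$\nu$ kernel on $\mathcal W\subset\mathbb R$, and let $L\ge3$. Then ρKG is consistent if and only if $\nu<1/2$.*

*(c) Let the kernel be Matérn with $\nu>1$ jointly in $(x,w)$. There is $h_0>0$, depending only on the kernel and $\mathcal X$, such that ρKG is inconsistent whenever $\mathcal W$ contains $w-e,w,w+e$ with $0<|e|<h_0$.*

### 6.2 Failure with high probability

The failure events constructed for Theorems 1 and 2 may have very small probability. In the next example, failure is typical.

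**Theorem 3.** *Consider CVaR with independent decisions, each with prior $N(0,\Gamma)$. Suppose that $\Gamma$ has constant row sums and that each column of $\Gamma^{-1}$ has at least $k$ positive off-diagonal entries. Let the initial design evaluate every point $N$ times, where $N/\sigma^2$ exceeds a constant depending only on $\Gamma$. Then there is $c>0$ such that, with probability tending to one as $|\mathcal X|\to\infty$,*
$$\rho_{\hat x_n}(F)-\min_x\rho_x(F)\ge c\sqrt{\log|\mathcal X|}$$
*at every time $n$ after the initial design.*

For the squared exponential kernel on $\mathcal W=\{0,1\}^d$, the sign of $(\Gamma^{-1})_{ww'}$ is $(-1)^{\|w-w'\|_1}$. The theorem therefore applies whenever $k\le L/2-1$, for instance with $d=3$ and $\alpha=0.7$.

## 7 Conclusion

Changing the ranking of two risks can require changing two function values at once. Whether ρKG is consistent depends on whether the prior lets a single evaluation do this, and standard smooth kernels generally do not. A soft minimum removes the obstruction because it rewards information that leaves the ranking unchanged.

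Our analysis assumes finite domains, equally likely scenarios, fixed hyperparameters and exact maximization of (1). We do not treat continuous domains, and the classification leaves open some priors that have both dependent decisions and zero partial correlations.

# Supplement: Proofs of theoretical results

In Sections A–E we rescale so that $\sigma=1$. We write $\xi$ for a standard normal variable and $\phi$ for its density.

Let $N_z$ and $y_z$ be the current count and sample mean at $z$, and let $D=\operatorname{diag}(N_z)$. The posterior covariance is $\Sigma=(\Lambda+D)^{-1}$. If all counts are at least $N_0\ge1$, then
$$\Sigma=D^{-1}-D^{-1}(\Lambda-\Lambda\Sigma\Lambda)D^{-1},\qquad \mu=y+\Sigma\Lambda(\mu_0-y).$$
Since $\|\Sigma\|\le1/N_0$, it follows that
$$\Sigma_{zz'}=\frac{\mathbb 1\{z=z'\}}{N_z}-\frac{\Lambda_{zz'}+O(1/N_0)}{N_zN_{z'}},\qquad \mu_z=y_z+O\Big(\frac{1+\|y\|_\infty}{N_z}\Big),\tag{2}$$
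with constants depending only on the prior. For large $N_0$, the entry $\Sigma_{zz'}$ thus has the sign of $\pi(z,z')$ whenever the latter is nonzero.

## A The positive results

The posterior means form a martingale bounded in $L^2$, and the covariances decrease. Hence the posterior converges almost surely to a Gaussian law $N(\mu_\infty,\Sigma_\infty)$, which is the law of $F$ given the whole history. Let $U$ be the set of points evaluated finitely often. Then $\Sigma_\infty$ equals $(\Lambda_{UU}+D_{UU})^{-1}$ on $U\times U$, with the final counts, and vanishes elsewhere.

For large $n$, $\hat x_n$ minimizes $R_\infty$. So consistency follows if every minimizer $x^*$ of $R_\infty$ is almost surely optimal under the limit law. The expected regret tends to $\mathbb E\min_xR_\infty(x)-\mathbb E\min_x\rho_x(F)$, which vanishes only in this case.

Under a belief $N(\mu,\Sigma)$, an evaluation at $z$ with standardized outcome $t$ shifts the mean by $td^z$, where
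$$d^z=\Sigma e_z/\sqrt{1+\Sigma_{zz}}.$$
Let $R^{z,t}$ be the resulting vector of expected risks, so that $R=\mathbb ER^{z,\xi}$.

Both acquisition functions are nonnegative, continuous in $(\mu,\Sigma)$, and at most $2\|d^z\|_\infty$. This bound tends to zero for $z\notin U$, and eventually all selected points lie outside $U$. The acquisition function of the limit belief therefore vanishes everywhere. For ρKG this means that, under the limit belief,
$$R^{z,t}(x^*)\le R^{z,t}(x)\qquad\text{for all }x,z,t.\tag{3}$$

**Proof of Theorem 1(b) and sufficiency in 1(c).** For $z\in U\cap\mathcal Z_x$, the vector $d^z$ is positive on $U\cap\mathcal Z_x$. This follows from (2) in case (b) and from (M) in case (c).

Suppose that $z\in U\cap\mathcal Z_{x^*}$, and let $x\ne x^*$. Dividing (3) by $t\to\infty$ gives $\rho_{x^*}(d^z)\le\rho_x(d^z)$. In case (c), the left side is positive and the right side is zero. In case (b), the two sides divided by $d^z_z$ are $1/k+O(1/N_0)$ and $O(1/N_0)$. Both cases are contradictory, so $\rho_{x^*}(F)$ is known in the limit.

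Now fix $x\ne x^*$. If $U\cap\mathcal Z_x$ is empty, both risks are known and $\rho_{x^*}(F)\le\rho_x(F)$. Otherwise, take $z$ in this set and let $t\to-\infty$. By monotone convergence, $R^{z,t}(x)$ tends to the infimum of $\rho_x$ over all values of $F$ on $U$. By (3), this infimum is at least $\rho_{x^*}(F)$. ∎

**Proof of Theorem 2(b).** Fix $x\ne x^*$. We may assume that there is $z\in U\cap(\mathcal Z_{x^*}\cup\mathcal Z_x)$. By (2), one of $\pm d^z$ is positive on $U\cap\mathcal Z_{x^*}$ and negative on $U\cap\mathcal Z_x$. Letting $|t|\to\infty$ in that direction in (3) gives $\sup\rho_{x^*}\le\inf\rho_x$, both taken over the values of $F$ on $U$. ∎

**Proof of Proposition 1.** The function $\Psi_T$ is strictly concave in every direction except that of the constant vectors. Equality in Jensen's inequality thus implies that $R^{z,t}(x)-R^{z,t}(x')$ does not depend on $t$. Under the limit law, $\rho_x(F)-\rho_{x'}(F)$ is therefore uncorrelated with every $F_z$. Gaussian integration by parts gives
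$$(\Sigma_\infty)_{UU}\,\mathbb E_\infty\big[\nabla_U(\rho_x-\rho_{x'})(F)\big]=0.$$
The matrix is invertible. Taking $x'\ne x$, we get $\mathbb E_\infty[\partial_z\rho_x(F)]=0$ for $z\in U\cap\mathcal Z_x$. These derivatives are nonnegative, so they vanish almost everywhere. Every risk is thus known in the limit. ∎

## B Tools for the negative results

In Sections B–E we assume that ρKG is consistent and derive a contradiction. Consistency forces certain points to be evaluated, which lets us steer the algorithm into a state that it cannot leave.

### B.1 Steering

Call $S\subseteq\mathcal Z$ *essential* for $f$ if $f$ has a unique optimal decision, and this decision ceases to be optimal after some change of $f$ on $S$.

**Lemma 1.** *Almost surely, every set essential for $F$ receives infinitely many evaluations.*

*Proof.* Let $\mathbb P_f$ be the law of the history given $F=f$. For all $f$ in a set $G$ of full Lebesgue measure, the recommendation is $\mathbb P_f$-almost surely eventually optimal. Fix $S$. By Fubini's theorem, for almost every $f\in G$, almost every modification of $f$ on $S$ lies in $G$.

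If $S$ is essential for such an $f$, the modifications that make its optimal decision suboptimal form a nonempty open set. Choose one of them, $f'\in G$. On the event that $S$ is not evaluated after time $n$, the laws $\mathbb P_f$ and $\mathbb P_{f'}$ are equivalent, since their likelihood ratio is a finite positive product. The recommendation cannot be eventually optimal for both, so this event is $\mathbb P_f$-null. ∎

**Lemma 2.** *Let $E$ be an event of positive probability determined by the first $n$ evaluations and the selection of the next point. Let $I_z$, $z\in\mathcal Z$, be nonempty open intervals. With positive probability, $E$ occurs, $F\in\prod_zI_z$, and every later evaluation leaves the sample mean of the evaluated point in its interval.*

*Proof.* Draw the future noise in advance, as one independent sequence per point. Given the history, $F$ has a positive density. Condition on the history and on a value of $F$ in the box, and choose $\epsilon>0$ with $F_z\pm\epsilon\in I_z$ for all $z$.

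At each $z$, require the first noise variable to lie within $\epsilon$ of $N_z(F_z-y_z)$. Require also that the next $j$ variables have a sum of absolute value below $j\epsilon$, for every $j\ge1$. These requirements keep the sample mean in $I_z$.

The second requirement has positive probability. By the strong law, for some $J$ a Gaussian random walk stays within $(J+j)\epsilon/2$ at every step $j$ with positive probability. It suffices to precede such a walk by $J$ steps smaller than $\epsilon/2$. ∎

We refer to an application of Lemma 2 as *holding* the intervals. To *jump* a point, we hold until it is selected and then apply Lemma 2 with a new interval for it. By Lemma 1, this is possible if the point is essential throughout the box being held. Any finite sequence of these operations succeeds with positive probability, since each waiting time has countably many possible values.

### B.2 Comparing acquisition values

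Assume that all counts are at least a large $N_0$. A *push of size $h$ at $a$* is a hypothetical evaluation at $a$ whose outcome moves the posterior mean there by $h$. It moves the mean at $z\ne a$ by $h\Sigma_{az}/\Sigma_{aa}$. By (2), this is at most $C_0|h|/N_z\le|h|$ in absolute value, where $C_0$ depends only on the prior. An actual evaluation is a push of size $s_a\xi$, with $1/(2N_a)\le s_a\le1/N_a$.

Fix a reference decision $x^*$, and let $g_a(h)$ be the value of $R(x^*)-\min_xR(x)$ after the push. Then $g_a$ is nonnegative and 2-Lipschitz. By the tower property, $\rho\mathrm{KG}(a)$ equals $\mathbb Eg_a(s_a\xi)$ plus a term independent of $a$.

For $0<\gamma\le B$, call $z$ *$(B,\gamma)$-pivotal* if $g_z(h)\ge\gamma$ for some $|h|\le B$.

**Lemma 3.** *Suppose that $a$ is selected, $g_a=0$ on $[-A,A]$, and $z$ is $(B,\gamma)$-pivotal with $\gamma^2N_aN_z>16$. Then $AN_a<3BN_z$.*

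*Proof.* We have
$$\mathbb Eg_a(s_a\xi)\le2\,\mathbb E(s_a|\xi|-A)^+\le(4/N_a)\,\phi(AN_a).$$
Also, $g_z\ge\gamma/2$ on an interval of length $\gamma/2$ inside $[-5B/4,5B/4]$. Hence
$$\mathbb Eg_z(s_z\xi)\ge(\gamma^2N_z/4)\,\phi(3BN_z).$$
If $AN_a\ge3BN_z$, then $z$ would have the strictly larger acquisition value. ∎

**Lemma 4.** *Let $P$ be a set of points, called guards, with tolerances $\delta_z$, and let $a\notin P$. Suppose that each guard is $(K\delta_z,\gamma_z)$-pivotal with $\gamma_z^2N_aN_z>16$. Suppose also that $g_a(h)=0$ whenever the push moves the mean of every guard by at most its tolerance. If $N_a\ge3C_0K$, then $a$ is not selected.*

*Proof.* Apply Lemma 3 to a guard minimizing $\delta_zN_z$, with $A=\delta_zN_z/C_0$ and $B=K\delta_z$. ∎

## C Configurations

Label two decisions 1 and 2. Split each $\mathcal Z_x$ into a set $\mathcal L_x$ of $r-1$ low points, a middle point $p_x$, and a set $\mathcal H_x$ of $k-1$ high points. Choose $v\in\mathcal L_2$ and, for VaR only, $u\in\mathcal H_1$. The labels will be chosen separately in each proof.

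Put $H=10^9$ and $\eta=1/(1000L)$, and assign the following levels.

| Point | $v$ | $u$ | $p_x$ | other low points | other high points |
|---|---|---|---|---|---|
| Level | $0$ | $3$ | $m_x$ | $-H$ | $H$ |

The *configuration* $(m_1,m_2)$ has $m_x=4$ for all other decisions. The algorithm is *in* a configuration if all counts are at least $N_0$ and all sample means are within $\eta$ of their levels. Unless stated otherwise, we hold intervals of radius $\eta$ around the levels.

We take $N_0$ large, depending only on the prior, and larger than the size of the initial design. By (2), two facts then hold in each configuration we use.

- After a push of size $|h|\le3H$ at $z$, every expected risk is within $2\eta$ of the risk of the level vector with coordinate $z$ shifted by $h$.
- After a push of any size, let $S$ be the set of points whose means moved by at most $\eta$. Then $\mathbb E\max_{z\in S}|F_z-\operatorname{level}(z)|\le3\eta$.

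**Lemma 5.** *The algorithm reaches configuration $(1,2)$ with positive probability.*

*Proof.* For each decision $x$ in turn, hold the levels with $m_x=1$ and all other middle levels equal to 2. Then $x$ is optimal.

Raising any point of $\mathcal L_x\cup\{p_x\}$ sufficiently makes $x$ suboptimal. So does lowering any point of $\mathcal H_{x'}\cup\{p_{x'}\}$ with $x'\ne x$. By Lemma 1, we can wait until each of these points has received $N_0$ further evaluations.

Once every decision has had its turn, all counts are at least $N_0$. The low and high points lie in their intervals, which never changed. Finally, hold $(1,2)$ until each middle point, all of which are essential, has been evaluated. ∎

The same raising and lowering shows that $p_1$ and $p_2$ are essential in every configuration from which we jump below.

## D Inconsistency for CVaR

**Proof of Theorem 1(a).** Choose the labels so that $\pi(v,p_2)<0$. Then $\Sigma_{vp_2}<0$. Jump from $(1,2)$ to $(1,0)$, then to $(-1,0)$, and hold. At these levels, $k\rho_x-(k-1)H$ equals $-1$ for decision 1, $0$ for decision 2, and $4$ for the others.

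Take $x^*=1$ and use the guards
$$\mathcal Z_1\cup\mathcal H_2\cup\bigcup_{x\ne1,2}(\mathcal H_x\cup\{p_x\}),$$
each with tolerance $\eta$. Every guard is $(3H,1/k)$-pivotal: push it up by $3H$ if it belongs to decision 1, and down by $3H$ otherwise.

Consider a push at $v$ or $p_2$ that respects the tolerances. Since $\Sigma_{vp_2}<0$, the mean at one of these two points is not lowered. CVaR is at least the average of any $k$ values. Using that point together with $\mathcal H_2$, and using the guards for the other decisions, we obtain
$$R(x)\ge\frac{(k-1)H}{k}-3\eta>\frac{(k-1)H-1}{k}+3\eta\ge R(1)\qquad(x\ne1).\tag{4}$$

By Lemma 4, neither $v$ nor $p_2$ is ever selected again. Yet $\{v,p_2\}$ is essential, because lowering both makes decision 2 optimal. This contradicts Lemma 1. ∎

**Proof of necessity in Theorem 1(c).** By part (a), we may assume that $\Lambda$ has nonpositive off-diagonal entries and that $\Lambda_{vp_2}=0$. By (M), $\Sigma$ is entrywise nonnegative. Hold $(-1,0)$ as above, write $\{a,b\}=\{v,p_2\}$, and suppose that $a$ is selected.

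Inequality (4) holds whenever a push at $a$ moves $b$ and all guards by at most $\eta$. Put $A=\eta\Sigma_{aa}/\Sigma_{ab}\in(0,\infty]$. If $A\ge\eta N_z/C_0$ for some guard $z$, the proof of Lemma 4 gives a contradiction. Hence $A$ is finite and $g_a=0$ on $[-A,A]$.

Below, $c$ denotes positive constants depending only on the prior. The identity $(\Lambda+D)\Sigma=I$ gives
$$(N_a+\Lambda_{aa})\Sigma_{ab}=\sum_{z\ne a,b}|\Lambda_{az}|\Sigma_{zb}.$$
Thus some $z\in\mathcal Z_2\setminus\{a,b\}$ has $\Lambda_{az}<0$ and $\Sigma_{zb}\ge cN_a\Sigma_{ab}$. By (2), $\Sigma_{za}\ge c(N_b/N_a)\Sigma_{zb}$. It follows that
$$q:=\min(\Sigma_{za},\Sigma_{zb})\ge cN_0\Sigma_{ab}.$$

Push $z$ down by $B=2\Sigma_{zz}/q$. This lowers the means at $a$ and $b$ by at least 2, raises no mean, and leaves the other decisions unchanged. So $z$ is $(B,1/(2k))$-pivotal. However,
$$AN_a\ge\frac{\eta}{2\Sigma_{ab}},\qquad BN_z\le\frac{2}{cN_0\Sigma_{ab}},$$
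which contradicts Lemma 3 for large $N_0$. The essential set $\{v,p_2\}$ is again never selected. ∎

## E Inconsistency for VaR

We use repeatedly that VaR is at most the maximum of any $r$ values and at least the minimum of any $k$ values. The constructions also need control of the counts.

### E.1 Balancing the counts

**Lemma 6.** *Fix $p\in\{p_1,p_2\}$ and a sufficiently large integer $M$. With positive probability, there is a time at which the algorithm is in configuration $(1,0)$, selects $p$, and satisfies:*

- *$60M\le N_z\le60^3M$ for $z\in\{p_1,p_2,u,v\}$;*
- *$N_z\ge M/(24H)$ for $z\in\mathcal Z_1\cup\mathcal Z_2$;*
- *the sample means at $p_2,u,v$ are within $1/M$ of their levels.*

*Proof.* In configuration $(1,2)$ or $(1,0)$, let $x^*$ be the better of decisions 1 and 2, and let $x'$ be the other. Every $g_a$ vanishes on $[-1/4,1/4]$. Pushing a point of $\mathcal L_{x^*}\cup\{p_{x^*}\}$ to level 5, or a point of $\mathcal H_{x'}\cup\{p_{x'}\}$ to level $-2$, gives $g\ge1/2$.

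For each such point $z$, Lemma 3 shows that the selected point $a$ satisfies $N_a<24HN_z$. If $z$ is also one of $p_1,p_2,u,v$, the push has size at most 5, so $N_a<60N_z$.

For large $M$, we can start in $(1,2)$ with all counts at most $M$. Hold until $p_2$ is selected with $N_{p_2}=M$. All counts are then at most $60M$, and those in $\mathcal L_1\cup\mathcal H_2$ exceed $M/(24H)$.

Jump to $(1,0)$, shrinking the intervals of $p_2,u,v$ to radius $1/M$. Hold until $p$ is selected with $N_p=60^2M$. The same inequalities give the remaining count bounds. In particular, the counts of $p_2,u,v$ now exceed $60M$, so each has been evaluated since its interval was shrunk. ∎

We keep these shrunken intervals unless a point is jumped. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$, uniformly over subsequent times.

Suppose that $z,z'\in\mathcal Z_1\cup\mathcal Z_2$ and that the mean at $z'$ exceeds the mean at $z$ by at least $\Delta>0$. Their difference has variance at most $96H/M$, so for large $M$,
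$$\mathbb E(F_z-F_{z'})^+\le\exp\big(-\Delta^2M/(192H)\big).\tag{5}$$

In both cases below, we take $x^*=1$ and put
$$P=\mathcal L_1\cup\{p_1\}\cup\bigcup_{x\ne1}(\mathcal H_x\cup\{p_x\}).$$
A push that moves the guards of a decision $x\ne1,2$ by at most $\eta$ leaves $R(x)\ge4-3\eta$. To check that $g=0$, it will therefore suffice to compare decisions 1 and 2.

### E.2 A negative partial correlation within a decision

Choose the labels so that $\pi(v,p_2)<0$, and put $\delta=(60^3M)^{-1/2}/20$. Apply Lemma 6 with $p=p_1$, jump $p_1$ to the interval $(-5\delta,-4\delta)$, and hold. As long as $v$ and $p_2$ are not evaluated, their posterior means are $O(1/M)=o(\delta)$.

Use the guards $P\setminus\{p_2\}$, with tolerance $\delta$ at $p_1$ and $\eta$ elsewhere. We check that they are pivotal.

1. A point of $\mathcal L_1$, or a guard of a decision $x\ne1,2$, is $(2H,1)$-pivotal. Push it to level 5 or $-2$, respectively.

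2. After a push of size $K\delta$ at $p_1$, (5) gives $R(1)\ge(K-5)\delta-o(\delta)$ and $R(2)\le\mathbb E\max(F_v,F_{p_2})+o(\delta)=O(\delta)$. The last implied constant does not depend on $K$. Hence $p_1$ is $(K\delta,\delta)$-pivotal for a constant $K$.

3. A push of size $-2H$ at $z\in\mathcal H_2$ moves the other means of decisions 1 and 2 by $O(1/M)$. Decision 2 then has $r-1$ means near $-H$. Since $F_v-F_{p_2}$ has standard deviation at least $20\delta$,
$$R(2)\le\mathbb E\min(F_v,F_{p_2})+o(\delta)\le-\frac{20\delta}{\sqrt{2\pi}}+o(\delta)\le-7\delta.$$
Also $R(1)\ge-5\delta-o(\delta)$, so $z$ is $(2H,\delta)$-pivotal.

In each case, $\gamma_z^2N_aN_z\to\infty$ for $a\in\{v,p_2\}$.

Now consider a push at $v$ or $p_2$ that respects the tolerances. One of these points, say $b$, does not have its mean lowered. Discarding its upward shift and using (5), we get
$$R(2)\ge\mathbb E\min_{z\in\mathcal H_2\cup\{b\}}F_z\ge-o(\delta),\qquad R(1)\le\mathbb E\max_{z\in\mathcal L_1\cup\{p_1\}}F_z\le-3\delta+o(\delta).$$

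For large $M$, Lemma 4 and induction on time show that $v$ and $p_2$ are never selected again. Decision 1 is optimal throughout the box, but ceases to be so when both points are lowered. This contradicts Lemma 1.

### E.3 A positive partial correlation across decisions, or independence

Choose the labels so that $\pi(u,v)>0$, or arbitrarily if decisions are independent. In both cases $\Sigma_{uv}\ge0$.

Apply Lemma 6 with $p=p_2$, and restrict to an event of positive probability on which $N_u$ and $N_v$ take fixed values. Define $\theta$ and $\tau$ by
$$\theta\sqrt{N_v}=(3-\theta)\sqrt{N_u}=\tau.$$
Then $3/61\le\theta\le3-3/61$, and $\tau$ is of order $\sqrt M$.

**The scale.** Consider any belief in which the means at $u,v$ are within $O(1/M)$ of their levels and the variances are $(N_z+O(1))^{-1}$. The standardized distance from either mean to $\theta$ is $\tau+O(M^{-1/2})$. Since $\mathbb E(\xi-t)^+\sim\phi(t)/t^2$ as $t\to\infty$, both $\mathbb E(F_v-\theta)^+$ and $\mathbb E(\theta-F_u)^+$ are within constant factors of $M^{-3/2}\phi(\tau)$.

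We can thus choose $\delta$ of this order and a constant $K'$ such that
$$\mathbb E(F_v-\theta)^+,\ \mathbb E(\theta-F_u)^+\in[10\delta,K'\delta].\tag{6}$$
Because $\tau^2\le9\cdot60^3M$, we have $\delta\ge e^{-10^6M}$ for large $M$. With $\Delta=H/2$, the bound (5) equals $e^{-HM/768}=o(\delta)$.

**The approach.** In any configuration with $0.02\le m_1\le m_2\le2.98$, each point of $P$ is $(2H,0.01)$-pivotal. As before, push it to level 5 if it belongs to decision 1, and to $-2$ otherwise. If also $m_2-m_1\ge0.02$, a push that moves every guard by at most $\eta$ leaves
$$R(1)\le m_1+3\eta<m_2-3\eta\le R(2).$$
By Lemma 4, $u$ and $v$ are not selected in such a configuration. We can therefore perform the jumps
$$(1,0)\to(1,2)\to(\theta/2,2)\to(\theta/2,\theta)$$
without evaluating them. In the last jump, give $p_2$ the interval $(\theta-2\delta,\theta-\delta)$.

Hold until $N_{p_1},N_{p_2}\ge\delta^{-3}$. Then jump $p_1$ to the interval $(\theta+\delta,\theta+2\delta)$ and hold.

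**The final state.** Use the guards $P$, with tolerance $\delta$ at $p_1,p_2$ and $\eta$ elsewhere. The latter guards are still $(2H,0.01)$-pivotal. After a push of size $O(\delta)$, (5) gives
$$R(1)=\mathbb E\min(F_{p_1},F_u)+o(\delta),\qquad R(2)=\mathbb E\max(F_{p_2},F_v)+o(\delta).$$

Push $p_1$ up by $K\delta$, where $K=4K'+12$. Since $\mathbb P(F_u\ge\theta+K\delta)\ge1/2$, (6) yields
$$R(1)\ge\theta+(K/2-K'-2)\delta-o(\delta),\qquad R(2)\le\theta+(K'+2)\delta+o(\delta).$$
Hence $p_1$ is $(K\delta,\delta)$-pivotal. Pushing $p_2$ down shows the same for $p_2$. The count requirement of Lemma 4 holds because $N_{p_1},N_{p_2}\ge\delta^{-3}$.

Finally, consider a push at $u$ or $v$ that respects the tolerances. Then $\mathbb E|F_{p_i}-\theta|\le3\delta+o(\delta)$ for $i=1,2$. We use the monotone bounds
$$\rho_1\le\max\Big(\min(F_{p_1},F_u),\max_{\mathcal L_1}F\Big),\qquad \rho_2\ge\min\Big(\max(F_{p_2},F_v),\min_{\mathcal H_2}F\Big).$$
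Since $\Sigma_{uv}\ge0$, there are two possibilities.

- Neither mean is lowered. Dropping $F_u$ from the first bound and discarding the shift at $v$ gives $R(1)\le\theta+3\delta+o(\delta)$ and $R(2)\ge\theta+7\delta-o(\delta)$.
- Neither mean is raised. Symmetrically, $R(1)\le\theta-7\delta+o(\delta)$ and $R(2)\ge\theta-3\delta-o(\delta)$.

In both cases $g=0$. For large $M$, Lemma 4 and induction show that $u$ and $v$ are never selected again. Decision 2 is optimal throughout the box, and lowering $F_u$ makes it suboptimal. This contradicts Lemma 1 and completes the proof of Theorem 2(a). ∎

## F Proofs for the examples

**Proof of Corollary 1.** By Theorem 2(a), we may assume that the off-diagonal entries of $\Lambda$ are nonpositive within decisions and nonnegative across decisions. Let $S=\mathcal Z_x$ and $S'=\mathcal Z\setminus S$. From $\Lambda\Sigma_0=I$,
$$(\Sigma_0)_{SS'}=-(\Lambda_{SS})^{-1}\Lambda_{SS'}(\Sigma_0)_{S'S'}.$$
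By (M), the right side is entrywise nonpositive. The left side is nonnegative, so both vanish. Decisions are therefore independent, and Theorem 2(a) applies again. ∎

**Proof of Corollary 2.** (a) The diagonal blocks of $\Lambda$ are positive multiples of $\Gamma_{\mathcal W}^{-1}$. Suppose that this matrix has no positive off-diagonal entry. By (M), the outer two collinear points then have nonnegative covariance given the middle one. For the radial correlation function $\psi$ and scaled spacings $a,b>0$, this reads $\psi(a+b)\ge\psi(a)\psi(b)$.

This is false for the squared exponential kernel. For the Matérn kernel, the standard integral for the Bessel function gives
$$\psi(t)\propto e^{-t}\int_0^\infty e^{-s}s^{\nu-1/2}(s+2t)^{\nu-1/2}\,ds.$$
When $\nu>1/2$, the integrand is jointly log-concave for $s,t\ge0$. Marginals of log-concave functions are log-concave [14], so $\psi(a+b)\le\psi(a)\psi(b)$. Equality would make $\log\psi$ linear on $[0,a+b]$. That is impossible, since $\psi'(0+)=0$ and $\psi(t)<1$ for $t>0$. Theorem 1(a) now applies.

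(b) Part (a) covers $\nu>1/2$. At $\nu=1/2$ the process is Markov, so nonadjacent scenarios have zero partial correlation and Theorem 1(c) applies.

For $\nu<1/2$, we verify (P1) by the contraction argument for Dirichlet forms [15]. After rescaling, the spectral density is proportional to $(1+\omega^2)^{-s}$ with $s=\nu+1/2<1$. For some $c_s>0$,
$$(1+\omega^2)^s=1+c_s\int_0^\infty(1-e^{-t\omega^2})e^{-t}t^{-1-s}\,dt.$$
By Plancherel's theorem, the squared norm of the reproducing kernel Hilbert space (RKHS) is proportional to
$$\int f^2+\iint(f(w)-f(w'))^2J(w-w')\,dw\,dw',$$
where $J>0$ is a mixture of heat kernels. Functions in this space are continuous, so $\||f|\|<\|f\|$ whenever $f$ takes both signs.

The form $Q(y)=y^\top\Gamma_{\mathcal W}^{-1}y$ is the least squared norm of an interpolant of $y$. Taking the absolute value of the optimal interpolant of $e_i-e_j$ gives
$$4(\Gamma_{\mathcal W}^{-1})_{ij}=Q(e_i+e_j)-Q(e_i-e_j)<0\qquad(i\ne j).$$

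(c) Fix $x$, and let $F_-,F_0,F_+$ be its values in the three scenarios. Let $\mathcal G$ be generated by $F_0$ and all values of the other decisions. If no partial correlation within $x$ is negative, (M) gives $\operatorname{Cov}(F_-,F_+\mid\mathcal G)\ge0$. Since the kernel is twice continuously differentiable,
$$\operatorname{Var}(F_+\mid\mathcal G)\le\operatorname{Var}(F_++F_--2F_0)=o(|e|^2).$$

On the other hand, the left side is at least $f(x,w+e)^2/\|f\|^2$ for every nonzero RKHS function vanishing at the conditioning points. Take
$$f(x',w')=\langle w'-w,e/|e|\rangle\,\chi(x'-x,w'-w),$$
where $\chi$ is a fixed smooth bump, equal to one near the origin, whose support excludes the other decisions. The norm of $f$ is bounded uniformly in $w$ and $e$. This gives a lower bound of order $|e|^2$, a contradiction for small $|e|$. Theorem 1(a) applies. ∎

**Proof of Theorem 3.** After the initial design, each decision has posterior covariance $S=(\Gamma^{-1}+N\sigma^{-2}I)^{-1}$. Write $\Gamma\mathbf 1=\ell\mathbf 1$. Then $S\mathbf 1=(1-\beta)\ell\mathbf 1$ for some $\beta\in(0,1)$.

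Each column $s$ of $S$ has positive sum. For large $N/\sigma^2$, it also has at least $k$ negative entries. Hence
$$\rho(ts)\ge0\qquad\text{for all }t\in\mathbb R.\tag{7}$$

Let $a_x$ be the posterior mean of decision $x$ after the initial design, and let $b_x=F(x,\cdot)-a_x$. The pairs $(a_x,b_x)$ are i.i.d. centered Gaussian, with independent components of covariances $\Gamma-S$ and $S$.

Put $\lambda=\sqrt{2\log|\mathcal X|}$. The set of pairs divided by $\lambda$ converges in probability, in Hausdorff distance, to
$$\mathcal E=\{(a,b):a^\top(\Gamma-S)^{-1}a+b^\top S^{-1}b\le1\}.$$
Indeed, by the Gaussian density formula, the expected number of scaled pairs outside a fixed enlargement of $\mathcal E$ tends to zero. The expected number in any ball in its interior tends to infinity.

Let $\kappa=\sqrt{\ell/L}$ and $\zeta=(\sqrt\beta-\beta)\kappa/3>0$. On $\mathcal E$, the average of the entries of $a+b$ has minimum $-\kappa$, attained only at
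$$(a,b)=(-\beta\kappa\mathbf 1,\,-(1-\beta)\kappa\mathbf 1).$$
CVaR is at least the average, with equality on constant vectors. Thus $\min_x\rho_x(F)/\lambda\to-\kappa$ in probability.

Call $x$ *good* if $\rho_x(F)\le-(\kappa-\epsilon)\lambda$. By compactness, for a small fixed $\epsilon>0$ and with probability tending to one,
$$\min_wa_x(w)\ge-(\beta\kappa+\zeta)\lambda\qquad\text{for every good }x.\tag{8}$$

The point $(-\sqrt\beta\kappa\mathbf 1,0)$ also lies in $\mathcal E$. The decision $x'$ recommended after the initial design therefore has expected risk at most $-(\sqrt\beta\kappa-o_{\mathbb P}(1))\lambda$. From then on, $R_n(x')$ is a martingale whose variance, given the initial data, is at most $\operatorname{tr}S$. By Doob's inequality, with probability tending to one,
$$R_n(x')\le-(\beta\kappa+2\zeta)\lambda\qquad\text{at all later times}.\tag{9}$$

Assume (8) and (9), and let $x$ be a good decision that has not been evaluated since the initial design. By Jensen's inequality and (7), its expected risk is at least $\min_wa_x(w)$, both now and after any single evaluation. It is therefore not recommended, and ρKG vanishes at all its points.

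The currently recommended decision has a positive definite posterior covariance, so some column of that covariance has positive sum. A sufficiently high observation at the corresponding point changes the recommendation, which makes ρKG positive there. Hence $x$ is not selected.

By induction, no good decision is ever recommended. With probability tending to one, the regret is therefore always at least $\epsilon\lambda/2$. ∎
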